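\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}
\allowdisplaybreaks

\begin{document}
\title{A Two-Point Proof of the Individually Conditional Individual Mutual Information Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the individually conditional individual mutual information (ICIMI) bound of Zhou, Tian, and Liu, in both of its forms and for unbounded losses. The original proof rests on a conditional decoupling lemma, which in turn rests on the Donsker--Varadhan formula. The present proof needs neither, and makes no change of measure. It averages one inequality between real numbers, the concavity of the logarithm at two points, and applies Jensen's inequality. Both steps are themselves special cases of the theorem. Omitting the second step leaves a sharper bound, which can be exact when the ICIMI bound is infinite.
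\end{abstract}

\section{Introduction}
A learning algorithm whose output reveals little about its training data cannot overfit by much. Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR} quantified this with mutual information. Bu et al.\ \cite{BZV} refined the bound by treating one sample at a time. Steinke and Zakynthinou \cite{SZ} drew each training sample from a pair of candidates and measured only the information about the choices, and Haghifam et al.\ \cite{HNKRD} combined these two ideas. Zhou, Tian, and Liu \cite{ZTL} then showed that it suffices to condition on a single pair. Their ICIMI bound allows unbounded losses. A version for bounded losses was found independently by Rodr\'iguez-G\'alvez et al.\ \cite{RBTS}.

This note simplifies the proof of the ICIMI bound. The existing arguments compare two distributions of the hypothesis and the selection bit, the true one and a decoupled one. We observe that every term in the bound can be computed under the true distribution from two real random variables: the loss difference and the posterior probability of the bit. The theorem then follows from a pointwise inequality between them, whose proof takes one line. That inequality is classical, and our contribution is the reduction to it.

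\section{Preliminary}\label{sec:prelim}
The setting is that of \cite{ZTL}. Spaces are standard Borel and information is in nats. A learner $P_{W|Z_{[n]}}$ receives independent samples $Z_1,\dots,Z_n\in\Zc$ with law $\xi$ and returns $W\in\Wc$. For a measurable loss $\ell:\Wc\times\Zc\to\Rb$, put $L_\xi(w)=\int\ell(w,z)\,\xi(dz)$ and
\[
\gen:=\Eb\Big[L_\xi(W)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].
\]

Following \cite{SZ}, draw $2n$ independent samples from $\xi$ and group them in pairs $U_i=(Z_i^-,Z_i^+)$. Independently, draw independent fair signs $R_i\in\{-1,1\}$, and train on $Z_i=Z_i^{R_i}$. Let
\[
D_i:=\ell(W,Z_i^-)-\ell(W,Z_i^+).
\]
Then $R_iD_i=\ell(W,Z_i^{-R_i})-\ell(W,Z_i)$. The unused sample $Z_i^{-R_i}$ has law $\xi$ and is independent of $(W,Z_i)$, so
\begin{equation}
\gen=\frac1n\sum_{i=1}^n\Eb[R_iD_i].\label{eq:gen}
\end{equation}
These expectations are understood to exist, that is, $\Eb|D_i|<\infty$. The same convention is implicit in \cite{ZTL}. No tail condition is imposed.

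We write $\Eb_U$ for integration against a fixed version of the conditional law given $U$, and $I_U(W;R)$ for mutual information under that law. Thus $\Eb[I_U(W;R)]=I(W;R|U)$. For a sign $R$, we use the usual formula $I(W;R)=H(R)-H(R|W)$. The binary entropy is $h(p)=-p\ln p-(1-p)\ln(1-p)$, with $0\ln0=0$.

\section{Review of Related Results}
\subsection{The bound of Zhou, Tian, and Liu}
For a real random variable $F$, define
\[
\Psi_{F|U}(\lambda):=\ln\Eb_U\big[e^{\lambda(F-\Eb_UF)}\big],\qquad
\bar\psi_{F|U}:=\Eb[\Psi_{F|U}].
\]
Both take values in $[0,\infty]$. If $\psi$ is either function, its inverse Fenchel conjugate is
\[
\psi^{*-1}(\eta):=\inf_{\lambda>0}\frac{\eta+\psi(\lambda)}{\lambda}.
\]
Given $U_i$, let $\tilde W_i$ and $\tilde R_i$ be independent, with the conditional laws of $W$ and $R_i$. For this \emph{decoupled pair}, set
\[
\tilde G_i:=\tilde R_i\big(\ell(\tilde W_i,Z_i^-)-\ell(\tilde W_i,Z_i^+)\big).
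\]

\begin{theorem}[ICIMI Bound {\cite[Theorem 5]{ZTL}}]\label{thm:main}
For every learner,
\begin{align}
\gen&\le\frac1n\sum_{i=1}^n\Eb\Big[\Psi^{*-1}_{\tilde G_i|U_i}\big(I_{U_i}(W;R_i)\big)\Big]\label{eq:first}\\
&\le\frac1n\sum_{i=1}^n\bar\psi^{*-1}_{\tilde G_i|U_i}\big(I(W;R_i|U_i)\big).\label{eq:second}
\end{align}
\end{theorem}

\subsection{Proofs based on a change of measure}
Zhou et al.\ express $I_{U_i}(W;R_i)$ as the divergence between the true and decoupled conditional laws, and apply the Donsker--Varadhan formula to those laws. This extends the arguments of \cite{XR,BZV,HNKRD}. Lu et al.\ \cite{LFKZ} recently recovered Theorem~\ref{thm:main} from a leave-$m$-out bound, also formulated through a decoupled pair.

Rodr\'iguez-G\'alvez et al.\ \cite{RBTS} follow Hellstr\"om and Durisi \cite{HD}. They bound an exponential moment under the product law, restrict it to the support of the joint law, change measure using the information density, and apply Jensen's inequality. For related bounds, Chu and Raginsky \cite{CR} apply a pointwise Young-type inequality to a density ratio. Wang and Mao \cite{WM} keep the variational formula, but choose a test function whose cumulant term vanishes.

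\section{New Proof}
\subsection{A motivating example}
Consider what Theorem~\ref{thm:main} asserts in a very small case.

\begin{example}[Reporting one noisy bit]\label{eg:bit}
Let $n=1$, let $\xi$ be uniform on $\{-1,1\}$, and let $\ell(w,z)=-wz/2$. The learner returns $W=Z_1$ with probability $p$ and $W=-Z_1$ otherwise.
\end{example}

Here $\gen=(2p-1)/2$. With probability $1/2$ the two candidates coincide and contribute nothing to the bound. Otherwise $I_{U_1}(W;R_1)=\ln2-h(p)$ and $\tilde G_1$ is a fair sign. So \eqref{eq:first} says that
\[
(2p-1)\lambda\le\ln2-h(p)+\ln\cosh\lambda\quad\text{for all }\lambda>0.
\]
We check this case directly and deduce the whole theorem from it.

\subsection{A two-point lemma}
\begin{lemma}\label{lem:two}
For $p\in[0,1]$ and $x\in\Rb$,
\[
(2p-1)x\le\ln2-h(p)+\ln\cosh x,
\]
with equality when $p/(1-p)=e^{2x}$.
\end{lemma}
\begin{proof}
For $0<p<1$, concavity of the logarithm gives
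\begin{align*}
(2p-1)x+h(p)&=p\ln\frac{e^x}{p}+(1-p)\ln\frac{e^{-x}}{1-p}\\
&\le\ln(e^x+e^{-x}),
\end{align*}
with equality when the two fractions agree. The cases $p=0,1$ follow by continuity.
\end{proof}

\subsection{The ICIMI bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$, omit it from the notation, and let $\pi:=\Pr(R=1\,|\,W,U)$. Then
\begin{align}
\Eb_U[RD]&=\Eb_U[(2\pi-1)D],\label{eq:a}\\
I_U(W;R)&=\ln2-\Eb_U[h(\pi)],\label{eq:b}\\
\Psi_{\tilde G|U}(\lambda)&=\ln\Eb_U[\cosh\lambda D].\label{eq:c}
\end{align}
Indeed, \eqref{eq:a} holds because $D$ is a function of $(W,U)$, \eqref{eq:b} because $R$ is fair given $U$, and \eqref{eq:c} by averaging over the independent fair sign $\tilde R$.

Lemma~\ref{lem:two} at $(p,x)=(\pi,\lambda D)$, followed by Jensen's inequality, now gives for all $\lambda>0$
\begin{align}
\lambda\,\Eb_U[RD]&\le I_U(W;R)+\Eb_U[\ln\cosh\lambda D]\label{eq:key}\\
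&\le I_U(W;R)+\Psi_{\tilde G|U}(\lambda).\label{eq:jensen}
\end{align}
Divide by $\lambda$, take the infimum, and average over $U$ and $i$. By \eqref{eq:gen}, this is \eqref{eq:first}. The expectation of an infimum is at most the infimum of the expectations, which is \eqref{eq:second}.
\end{proof}

\noindent\emph{Remark:} Lemma~\ref{lem:two} holds pointwise, so the exceptional null set of values of $U$ does not depend on $\lambda$. Every term of \eqref{eq:key} is finite almost surely, since $0\le\ln\cosh x\le|x|$. A possibly infinite quantity appears only on the right of \eqref{eq:jensen}, where it is harmless.

Stopping at \eqref{eq:key} gives a stronger statement with a shorter proof. Write $\pi_i=\Pr(R_i=1\,|\,W,U_i)$.

\begin{corollary}\label{cor:logcosh}
For every learner,
\[
\gen\le\frac1n\sum_{i=1}^n\Eb\bigg[\inf_{\lambda>0}
\frac{I_{U_i}(W;R_i)+\Eb_{U_i}[\ln\cosh\lambda D_i]}{\lambda}\bigg].
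\]
The right side is finite and at most the right side of \eqref{eq:first}. It equals $\gen$ if, for each $i$, there is a $\lambda_i>0$ with
\begin{equation}
\pi_i/(1-\pi_i)=e^{2\lambda_iD_i}\quad\text{almost surely}.\label{eq:odds}
\end{equation}
\end{corollary}
\begin{proof}
Optimize and average \eqref{eq:key} in place of \eqref{eq:jensen}. Taking $\lambda=1$ bounds the $i$th term by $\ln2+\Eb|D_i|$, and \eqref{eq:jensen} gives the comparison. Under \eqref{eq:odds}, Lemma~\ref{lem:two} makes \eqref{eq:key} an equality at $\lambda=\lambda_i$.
\end{proof}

\subsection{Comparison of the proofs}
The identity \eqref{eq:gen} and the final optimization are the same as in \cite{ZTL}. The saving lies between them. The earlier proofs are short, but at that point they need an inequality between two probability measures on $\Wc\times\{-1,1\}$. They either quote it as the Donsker--Varadhan formula or derive it by a change of measure, with the accompanying care over densities and supports. Here that step is a comparison of real numbers followed by Jensen's inequality. The decoupled pair is used only to read the statement, in \eqref{eq:c}. Because the argument relies on $R$ being a sign, it does not reprove the general decoupling lemma of \cite{ZTL}; it shows that Theorem~\ref{thm:main} does not need that lemma.

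Lemma~\ref{lem:two} is the familiar duality between binary entropy and $\ln\cosh$, or the two-point case of the Gibbs variational principle. Inequality \eqref{eq:key} says that guessing $R$ with odds $e^{2\lambda D}$ incurs a logarithmic loss of at least the conditional entropy. That principle underlies Kelly's betting bound \cite{Kelly} and the Barber--Agakov bound \cite{BA}.

The closest statement we know in the generalization literature is due to Wang and Mao \cite[Lemma 3.1]{WM}. From the variational formula, they derive $\Eb\ln(1+f(X,Y))\le I(X;Y)$ for $f>-1$ with mean zero under the product law, and they take $f$ proportional to $RD$. The choice $f=R\tanh\lambda D$, conditionally on $U$, would give \eqref{eq:key}.

Finally, inserting $\ln\cosh x\le x^2/2$ in \eqref{eq:key} gives
\[
\Eb_U[RD]\le\sqrt{2\,\Eb_U[D^2]\,I_U(W;R)}
\]
whenever the second moment is finite. This contains the bounded-loss results of \cite{ZTL,RBTS}. It is the conditional form of a known inequality; see the ``fair-bit inequality'' in \cite{Yueksel} and the references there.

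\subsection{Revisiting the example}
Example~\ref{eg:bit} shows that Theorem~\ref{thm:main} contains the inequality of Lemma~\ref{lem:two} (for $x<0$, replace $p$ by $1-p$). A variant shows that it also contains the Jensen step.

Keep $n$, $\xi$ and $\ell$, and let the learner draw an independent $T>0$ from any law with finite mean. It returns $W=TZ_1$ with probability $e^T/(2\cosh T)$, and $W=-TZ_1$ otherwise. By Bayes' rule,
\[
\pi_1/(1-\pi_1)=e^{W(Z_1^+-Z_1^-)}=e^{2D_1},
\]
so \eqref{eq:odds} holds with $\lambda_1=1$. Moreover, $|D_1|=T$ when the candidates differ, and $D_1=0$ otherwise. Hence
\[
\gen=I(W;R_1|U_1)+\tfrac12\Eb[\ln\cosh T],
\]
whereas Theorem~\ref{thm:main}, with $\lambda=1$, asserts that
\[
\gen\le I(W;R_1|U_1)+\tfrac12\ln\Eb[\cosh T].
\]
Together these are Jensen's inequality in the form used in \eqref{eq:jensen}. If $T$ has no exponential moment, both bounds in Theorem~\ref{thm:main} are infinite, while Corollary~\ref{cor:logcosh} is exact.

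Condition \eqref{eq:odds} also applies to the Gaussian problem that motivated \cite{ZTL}. There $\xi=N(\mu,\sigma^2)$, $W$ is the sample mean, the loss is $(w-z)^2$, and $\gen=2\sigma^2/n$. Let $n\ge2$ and translate so that $\mu=0$. Subtracting $(1-1/n)z^2$ from the loss leaves $\gen$ unchanged and gives
\[
D_i=n\big[(W-Z_i^-/n)^2-(W-Z_i^+/n)^2\big].
\]
Given $(U_i,R_i)$, the output $W$ is normal with mean $Z_i^{R_i}/n$ and variance $s^2=(n-1)\sigma^2/n^2$. Thus \eqref{eq:odds} holds with $\lambda_i=1/(4ns^2)$, and Corollary~\ref{cor:logcosh} for the shifted loss equals $2\sigma^2/n$. An exactly tight bound for this problem was obtained earlier, by a different method, in \cite{ZTL2}.

\section{Conclusion}
Both forms of the ICIMI bound follow from the concavity of the logarithm, used once on the two values of the selection bit and once on the average over the hypothesis. The first use already gives a finite bound with an explicit condition for equality. Exponential moments enter only through the second.

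\end{document}
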